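\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Sparse Gradient Estimation from Noisy Evaluations:\\ The Optimal Trade-off between Error and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noisy evaluations of a function on $\R^n$ are needed to estimate its gradient, when the gradient is $s$-sparse and Lipschitz. The noise may have both a bounded adversarial part and a Gaussian part. Let $\kappa=s\log(en/s)$. For $N\ge16\kappa$ evaluations we find the minimax error up to absolute constants, in all parameters at once. For $16s\le N\le\kappa$ the error grows exponentially in $\kappa/N$. The upper bounds come from a non-adaptive scheme based on simultaneous perturbation and compressive sensing, and they improve the known guarantees by powers of $s$. The lower bounds hold for all randomized adaptive algorithms. In particular, the savings that adaptivity offers with exact evaluations cannot be had at the optimal noise sensitivity.

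\vspace{0.1in}\noindent
{\it Keywords:} Sparse gradients; Simultaneous perturbation; Compressive sensing; Noisy evaluations; Minimax lower bounds.
\end{abstract}

\section{Introduction}\label{intro}

Policy search, simulation-based design and dimension reduction all require the gradient of a function $f:\R^n\to\R$ that can only be evaluated. When each evaluation is a long simulation, two difficulties come together. Few evaluations can be afforded, and each carries both a systematic error and a sampling error. If $\nabla f$ has at most $s\ll n$ nonzero entries at each point, one hopes to pay for $s$ coordinates rather than $n$.

Borkar, Dwaracherla and Sahasrabudhe \cite{BDS} pursued this by combining Spall's simultaneous perturbation (SP) \cite{Spall} with $l_1$-minimization. Their main theorem concerns exact evaluations with step size $\delta$. It gives an error proportional to $\delta$ after an averaging step whose length grows like $\delta^{-2}$ and with the size of the gradient.

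Later work allowed noise and lowered the cost. Write $\kappa=s\log(en/s)$, and let $H$ bound the sum of the absolute values of the entries of the Hessian. For zero-mean noise of size $\nu$, the Lasso estimator of Wang, Du, Balakrishnan and Singh \cite[Lemma 1]{Wang} has Euclidean error of order $\sqrt{sH\nu}\,(\log n/N)^{1/4}$ from $N\gtrsim s^2\log n$ evaluations. For adversarial noise bounded by $\sigma$, the ZORO estimator of Cai, McKenzie, Yin and Zhang \cite[Corollary 2.7]{ZORO} has error of order $\sqrt{H\sigma}$ from $O(\kappa)$ evaluations. For exact evaluations, Qiu and Tong \cite{QT} need only $O(s\log\log(n/s))$ adaptive queries, building on Indyk, Price and Woodruff \cite{IPW}. Lower bounds for exact adaptive linear measurements are in \cite{PW}. For noisy problems without sparsity, see \cite{BCCS,AH} on gradient estimation and \cite{RL,Log} on optimization.

These results do not say what error is achievable for a sparse gradient with a given number of noisy evaluations, or whether adaptivity still helps. We answer both questions. Suppose $\nabla f$ is $s$-sparse and $L$-Lipschitz. With $N\ge16\kappa$ evaluations, the optimal error is of order
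\[
\sqrt{L\sigma}\,\Big(1+\frac{s}{\log(N/\kappa)}\Big)^{1/4}
\qquad\text{and}\qquad
\sqrt{sL\nu}\,\Big(\frac{\log(en/s)}{N}\Big)^{1/4}
\]
for bounded and for Gaussian noise respectively. In this class $H$ can be of order $s^{3/2}L$, so these rates improve the worst-case guarantees of \cite{ZORO} and \cite{Wang} by factors of at least order $s^{1/2}$ and $s^{3/4}$. Our main theorem also covers any mixture of the two noises, Hessians of low effective rank, and budgets down to $16s$. Below $\kappa$ evaluations, the error of every algorithm is multiplied by at least $e^{c\kappa/N}$. The main new ingredient is a bound on the information that adaptive noisy evaluations carry about a sum of independent bounded terms (Lemma~\ref{info}).

Sections~\ref{CS} and~\ref{SP} prepare the tools from compressive sensing and SP, and section~\ref{INF} proves the information bound. The algorithm and the main theorem are in section~\ref{Main}. Section~\ref{App} treats manifold learning, where the Lipschitz assumption can be dropped, and optimization.

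We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The distance from $g$ to the set of $s$-sparse vectors is $d_s(g)$. Logarithms are natural, so $\binom ns\le e^\kappa$ and $\kappa\ge s$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Finally, $Z$ is a standard Gaussian vector and $\gamma$ a standard Gaussian variable.

\section{Gradient Estimation: Error, Noise and the Number of Evaluations}

Fix $\sigma,\nu\ge0$. The $t$-th evaluation, made at a point $x_t$, returns
\begin{equation}\label{oracle}
Y_t=f(x_t)+\xi_t+\nu\gamma_t,\qquad|\xi_t|\le\sigma .
\end{equation}
The $\gamma_t$ are fresh independent standard Gaussian variables. An adversary chooses $\xi_t$ using $f$, the queries so far including $x_t$, the earlier answers, and its own random choices. The case $\nu=0$ is the noise model of \cite{ZORO}.

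\begin{defi}
For integers $1\le r\le s\le n$ and $L>0$, let $\mathcal F$ be the class of differentiable $f:\R^n\to\R$ such that $\nabla f$ is $L$-Lipschitz, $\nabla f(x)$ is $s$-sparse for every $x$, and
\begin{equation}\label{nuc}
\|\nabla^2f(x)\|_*\le rL\quad\text{for almost every }x .
\end{equation}
Fix $x_0\in\R^n$. The minimax error $\err(N)$ is the infimum of those $\eps$ for which some randomized adaptive algorithm with $N$ evaluations estimates $\nabla f(x_0)$ to within $\eps$, with probability at least $2/3$, for every $f\in\mathcal F$ and every adversary.
\end{defi}

The support of $\nabla f(x)$ may vary with $x$. For $r=s$, condition \eqref{nuc} is automatic. Indeed, $\nabla f$ is differentiable almost everywhere. If $\nabla^2f(x)$ had $s+1$ nonzero rows, we could take a direction $z$ orthogonal to none of them, and $\nabla f(x+tz)$ would have $s+1$ nonzero entries for small $t\ne0$. So the Hessian has rank at most $s$ and operator norm at most $L$. Smaller values of $r$ cover functions of $r$ linear forms.

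We use the following standard tools without further reference: symmetrization, the contraction principle, the bounded differences inequality, Hoeffding's lemma, Pinsker's inequality and the Gaussian Poincar\'e inequality \cite{BLM}, and the chain rule and data processing for relative entropy \cite{CT}.

\subsection{Compressive Sensing}\label{CS}

For $y\in\R^m$ and $1\le j\le m$, let $\|y\|_{(j)}$ be the average of the $j$ largest of the numbers $|y_i|$. This is a norm, and it is at most $\max_i|y_i|$. As $m/j$ grows, Gaussian measurements of a fixed signal become larger in this norm while bounded noise does not. Jacques, Hammond and Fadili \cite{JHF} exploited the same effect with $l_p$ norms.

In this subsection $A$ is an $m\times n$ matrix with independent standard Gaussian entries and rows $a_i$, and $J\ge\kappa$ is an integer. The first lemma is an instance of Mendelson's small-ball method \cite{Men}.

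\begin{lemma}\label{many}
There is an absolute constant $C_0\ge8$ with the following property. Let $m\ge C_0J$ and $\beta=\frac12\sqrt{\log(m/J)}$. With probability at least $1-e^{-3J}$,
\begin{equation}\label{cone}
\beta\|z\|\le\|Az\|_{(J)}+\frac{\beta}{4\sqrt s}\|z\|_1\qquad\text{for all }z\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to show $\|Az\|_{(J)}\ge\beta$ on $U=\{z:\|z\|=1,\ \|z\|_1\le4\sqrt s\}$. Splitting off the $s$ largest entries of $Z$ gives $\sup_U\langle Z,z\rangle\le5\max_{|S|=s}\|Z_S\|$. Since $\E e^{\gamma^2/4}=\sqrt2$, Jensen's inequality gives
\[
\E\max_{|S|=s}\|Z_S\|^2\le4\log\Big(\binom ns2^{s/2}\Big)\le6\kappa .
\]
Hence $\E\sup_U\langle Z,z\rangle\le13\sqrt J$.

Put $\phi(t)=\min\{1,(|t|-\beta)_+\}$ and $D=\sup_{z\in U}\big(m\E\phi(\gamma)-\sum_i\phi(\langle a_i,z\rangle)\big)$. The function $\phi$ is $1$-Lipschitz and vanishes at $0$, so symmetrization and contraction give $\E D\le26\sqrt{mJ}$. Changing one row changes $D$ by at most $1$. Therefore $D\le28\sqrt{mJ}$ with probability at least $1-e^{-8J}$. Moreover,
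\[
\E\phi(\gamma)\ge P(\beta+1\le|\gamma|\le\beta+2)\ge e^{-1}e^{-(\beta+2)^2/2}\ge e^{-5-\beta^2}=e^{-5}(J/m)^{1/4}.
\]
So for every $z\in U$, the number of $i$ with $|\langle a_i,z\rangle|>\beta$ is at least
\[
J\big(e^{-5}(m/J)^{3/4}-28(m/J)^{1/2}\big).
\]
This is at least $J$ when $C_0$ is large enough.
\end{proof}

With fewer rows, $A$ is still injective on sparse vectors, but its conditioning deteriorates.

\begin{lemma}\label{few}
Let $m\ge8s$. With probability at least $1-e^{-3J}$, every $2s$-sparse $z$ satisfies
\[
\|Az\|_{(m)}\ge\tfrac1{40}e^{-12J/m}\|z\| .
\]
\end{lemma}

\begin{proof}
Let $M=20e^{12J/m}$ and $d=\min\{2s,n\}\le m/4$, and fix a set $S$ of $d$ coordinates. For a unit vector $z$, the density of $Az$ is at most $(2\pi)^{-m/2}$. Computing the volume of an $l_1$ ball gives
\[
P\big(\|Az\|_{(m)}\le1/M\big)\le(2\pi)^{-m/2}\frac{(2m/M)^m}{m!}\le(2.2/M)^m .
\]
The unit sphere of $\R^S$ has a $1/(2M^2)$-net with at most $(5M^2)^{m/4}$ points. So $\|Az\|_{(m)}>1/M$ on the whole net, except with probability $(3.3/\sqrt M)^m\le e^{-6J}$.

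The bound $P(\|A_S\|_{op}>\sqrt m+\sqrt d+t)\le e^{-t^2/2}$ \cite[Chapter 9]{FR} shows that $\|A_S\|_{op}\le M\sqrt m$, except with probability $e^{-Mm}\le e^{-6J}$. Since $\|y\|_{(m)}\le\|y\|/\sqrt m$, the two events together give $\|Az\|_{(m)}\ge1/(2M)$ on the whole sphere. There are at most $\binom ns^2\le e^{2J}$ sets $S$, and $2e^{-4J}\le e^{-3J}$.
\end{proof}

\subsection{Simultaneous Perturbation}\label{SP}

We perturb all coordinates at once along a Gaussian vector and take a symmetric difference. The remainder is then an odd function of the perturbation. It has mean zero, so its size is governed by concentration of measure, which is sharper than a worst-case Taylor bound. Shamir \cite{Sh} used symmetric differences and concentration in a similar way to bound the variance of a two-point estimator.

A perturbation $\delta Z$ has length about $\delta\sqrt n$. The next lemma shows that the gradient nevertheless moves by an amount independent of $n$.

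\begin{lemma}\label{osc}
If $\nabla f$ is $L$-Lipschitz and \eqref{nuc} holds for some real $r\ge1$, then for all $x$ and $\delta>0$,
\[
\E\|\nabla f(x+\delta Z)-\nabla f(x)\|^2\le3rL^2\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $f_\delta(x)=\E f(x+\delta Z)$. Almost everywhere, $\|\nabla^2f\|_F^2\le\|\nabla^2f\|_{op}\|\nabla^2f\|_*\le rL^2$. The Poincar\'e inequality, applied to each coordinate of the gradient, gives
\[
\E\|\nabla f(x+\delta Z)-\nabla f_\delta(x)\|^2\le rL^2\delta^2 .
\]
It remains to bound the gradient of $\psi=f_\delta-f$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E f(x+tZ)=t\,\E\operatorname{tr}\nabla^2f(x+tZ),
\]
so $|\psi|\le rL\delta^2/2$ everywhere. Also $\nabla\psi$ is $2L$-Lipschitz. A symmetric difference with step $h$ in the direction of $\nabla\psi(x)$ yields $\|\nabla\psi(x)\|\le rL\delta^2/(2h)+Lh$. For $h=\delta\sqrt{r/2}$ this equals $\sqrt{2r}\,L\delta$. Adding the variance and the squared bias proves the lemma.
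\end{proof}

We also need the Maurey--Pisier inequality \cite{Pis} in the following form. If $W$ is locally Lipschitz, $W(Z)$ is integrable and $p\ge2$, then
\begin{equation}\label{pisier}
\big(\E|W(Z)-\E W(Z)|^p\big)^{1/p}\le2\sqrt p\,\big(\E\|\nabla W(Z)\|^p\big)^{1/p}.
\end{equation}

\begin{lemma}\label{rem}
Let $\rho$ be an odd $C^1$ function on a Euclidean space. Suppose $\|\nabla\rho\|\le\Psi$, where $\Psi$ is $L'$-Lipschitz and $\E\Psi(Z)^2\le w^2$. Let $Z_1,\dots,Z_m$ be independent copies of $Z$, let $1\le j\le m$ and $J\ge1$, and put $t=\log(2em/j)+3J/j$. With probability at least $1-e^{-3J}$,
\[
\|(\rho(Z_1),\dots,\rho(Z_m))\|_{(j)}\le6\sqrt t\,w+11tL' .
\]
\end{lemma}

\begin{proof}
Fix a set $S$ of $j$ indices and a choice of signs, and let $W=\sum_{i\in S}\pm\rho(Z_i)$. Then $\E W=0$ and $\|\nabla W\|\le V:=(\sum_{i\in S}\Psi(Z_i)^2)^{1/2}$. The function $V$ is $L'$-Lipschitz and $\E V\le\sqrt j\,w$. Apply \eqref{pisier} to $W$ and then to $V$, with $p=jt\ge3$:
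\[
(\E|W|^p)^{1/p}\le2\sqrt p\,\big(\sqrt j\,w+2\sqrt p\,L'\big)=j\big(2\sqrt t\,w+4tL'\big).
\]
By Markov's inequality, $|W|$ exceeds $e$ times this bound with probability at most $e^{-jt}$. There are at most $(2em/j)^j$ choices of the set and the signs, and the norm in question is the largest of the corresponding values of $W/j$.
\end{proof}

\subsection{Information in Adaptive Evaluations}\label{INF}

Our lower bound uses random functions that are sums of $r$ independent terms of size $\alpha$. At a fixed point such a sum fluctuates by about $\alpha\sqrt r$. After some evaluations, however, the terms are no longer independent under the posterior, and an adaptive algorithm might find points where they add up coherently. The next lemma limits what it can gain in this way.

The adversary in the proof keeps a product distribution and updates it multiplicatively when it predicts badly. This device comes from the private multiplicative weights mechanism of Hardt and Rothblum \cite{HR}. Controlling adaptivity by the description length of a transcript appears in \cite{DFH}. For Gaussian noise alone, the conclusion is akin to Thomas's theorem that feedback at most doubles the capacity of a Gaussian multiple access channel \cite{Th}. To handle both noises together, we make the updates only at a random subset of the queries.

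Let $\vartheta(b)=\sum_{j\in\mathbb Z}e^{-bj^2}$. Comparison with an integral and with a geometric series gives
\begin{equation}\label{theta}
\vartheta(b)\le1+\sqrt{\pi/b}\quad(b>0),\qquad\qquad\vartheta(b)\le1+4e^{-b}\quad(b\ge1).
\end{equation}

\begin{lemma}\label{info}
Let $\theta=(\theta_1,\dots,\theta_r)$ be uniform on a finite product set, and let $f_\theta(x)=\sum_{l=1}^r\phi_l(\theta_l,x)$ with $|\phi_l|\le\alpha$. Put $\Pi=r\alpha^2>0$. Let $\tau>0$, with $\tau\le\sigma$ if $\nu=0$. There is an adversary such that, for every deterministic adaptive algorithm, the mutual information satisfies
\begin{equation}\label{infobound}
I(\theta;Y_1,\dots,Y_N)\le2N\Big[\min\Big\{1,\frac{8\Pi}{\nu^2}\Big\}\log\vartheta\Big(\frac{\tau^2}{8\Pi}\Big)+\Gamma\Big],
\end{equation}
where $\Gamma=0$ if $\tau\le\sigma$ and $\Gamma=\tau^2/\nu^2$ otherwise.
\end{lemma}

\begin{proof}
Put $p=\min\{1,8\Pi/\nu^2\}$ and $b=\tau^2/(8\Pi)$. Let $\chi_1,\dots,\chi_N$ be independent Bernoulli variables of mean $p$, independent of $\theta$ and of the Gaussian noise. Let $q_0$ be the uniform distribution.

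At step $t$, let $\mu_t=\sum_{\theta'}q_{t-1}(\theta')f_{\theta'}(x_t)$, and let $j_t$ be $(f_\theta(x_t)-\mu_t)/\tau$ rounded to an integer toward zero. The answer is
\[
Y_t=\begin{cases}\mu_t+j_t\tau+\nu\gamma_t&\text{if }\tau\le\sigma,\\ f_\theta(x_t)+\nu\gamma_t&\text{if }\tau>\sigma.\end{cases}
\]
Both cases comply with \eqref{oracle}. Then set
\[
q_t(\theta')\ \propto\ q_{t-1}(\theta')\exp\Big(\frac{\chi_tj_t\tau}{\Pi}\big(f_{\theta'}(x_t)-\mu_t\big)\Big).
\]
Since $f_{\theta'}$ is additive in the components of $\theta'$, every $q_t$ is a product distribution.

Consider the enlarged transcript $\mathcal T=(\chi_t,\chi_tj_t,Y_t)_{t\le N}$. Its first $t-1$ entries determine $x_t$, $q_{t-1}$ and $\mu_t$. Put
\[
I=I(\theta;\mathcal T)<\infty,\qquad K=\sum_t\E[\chi_tj_t^2]=p\sum_t\E j_t^2 .
\]
We bound $I$ from both sides in terms of $K$.

By Hoeffding's lemma for the product distribution $q_{t-1}$, the normalizing sum in the update is at most $\exp(\chi_tj_t^2\tau^2/(2\Pi))$. At the true parameter the exponent in the update is at least $\chi_tj_t^2\tau^2/\Pi$, because we rounded toward zero. Hence $\log(q_t(\theta)/q_{t-1}(\theta))\ge4b\chi_tj_t^2$. Summing over $t$ gives
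\begin{equation}\label{Ilow}
4bK\le\E\log\frac{q_N(\theta)}{q_0(\theta)}\le I .
\end{equation}
The last inequality holds because the difference between its two sides is the expected relative entropy of the posterior of $\theta$ given $\mathcal T$ with respect to $q_N$.

On the other hand, $I$ is at most the expected relative entropy of the law of $\mathcal T$ given $\theta$ with respect to any fixed reference law. We define the reference law one step at a time. Given the past, the first entry is Bernoulli of mean $p$. The second entry $j$ is $0$ if the first is $0$, and otherwise has probabilities $e^{-bj^2}/\vartheta(b)$. The third entry is normal with mean $\mu_t+j\tau$ and variance $\nu^2$.

Apply the chain rule, conditioning on $\theta$ and the past, which determine $j_t$. The first two entries contribute $p\,(bj_t^2+\log\vartheta(b))$. If $\nu=0$, then $p=1$ and the third entry contributes nothing. If $\nu>0$ and $\tau\le\sigma$, it contributes $(1-p)j_t^2\tau^2/(2\nu^2)$. If $\tau>\sigma$, it contributes at most
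\[
p\,\frac{\tau^2}{2\nu^2}+(1-p)\frac{(|j_t|+1)^2\tau^2}{2\nu^2}\le\Gamma+(1-p)\frac{j_t^2\tau^2}{\nu^2}.
\]
Whenever $p<1$ we have $\tau^2/\nu^2=pb$. So in all cases the third entry contributes at most $\Gamma+pbj_t^2$, and
\[
I\le N\big(p\log\vartheta(b)+\Gamma\big)+2bK .
\]
By \eqref{Ilow}, $2bK\le I/2$. Rearranging and discarding the extra entries of $\mathcal T$ proves \eqref{infobound}.
\end{proof}

\subsection{Main result}\label{Main}

Algorithm~\ref{alg} makes $2mk$ evaluations, all at points chosen in advance. Its fitting term is not squared, as in the square-root Lasso \cite{BCW}, so the penalty does not depend on the noise level.

\begin{algorithm}[H]
\caption{Estimating $\nabla f(x_0)$ from noisy evaluations}\label{alg}
{\bf Input:} a step $\delta>0$ and integers $m\ge8s$, $k\ge1$, $J\ge\kappa$.
\begin{itemize}
\item Draw an $m\times n$ standard Gaussian matrix $A$ with rows $a_i$.
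\item Evaluate $k$ times at each of $x_0+\delta a_i$ and $x_0-\delta a_i$. Let $y_i$ be the difference of the two averages, divided by $2\delta$.
\item If $m\ge C_0J$, put $\beta=\frac12\sqrt{\log(m/J)}$ and let $\hat g$ minimize
\[
\|y-Az\|_{(J)}+\frac{\beta}{4\sqrt s}\|z\|_1\quad\text{over }z\in\R^n .
\]
This is a linear program. If $m<C_0J$, let $\hat g$ minimize $\|y-Az\|_{(m)}$ over $s$-sparse $z$.
\end{itemize}
{\bf Output:} $\widetilde{\nabla f}$, obtained by keeping the $s$ entries of $\hat g$ of largest magnitude.
\end{algorithm}

For $\sigma+\nu>0$, define the effective noise level $u$ of $N$ evaluations by
\begin{equation}\label{udef}
u=\sigma\sqrt{1+\frac r\Lambda}+\nu\sqrt{\frac{r\kappa}N},\qquad
\Lambda=\log(e+X),\qquad X=\frac N\kappa\cdot\frac{\sigma^2}{\sigma^2+\nu^2}.
\end{equation}

\begin{theorem}\label{mainthm}
There are absolute constants $c,C>0$ such that for all $1\le r\le s\le n$, all $L>0$, all $\sigma,\nu\ge0$ not both zero, and all $N\ge16s$,
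\[
c\,e^{c\kappa/N}\sqrt{Lu}\ \le\ \err(N)\ \le\ C\,e^{C\kappa/N}\sqrt{Lu}.
\]
In particular, $\err(N)\asymp\sqrt{Lu}$ for $N\ge16\kappa$. Algorithm~\ref{alg} attains the upper bound with probability at least $1-e^{-2\kappa}$, and it uses its linear program when $N\ge6C_0\kappa$. The lower bound holds for every $N\ge1$.
\end{theorem}

We derive the theorem from two propositions. The first assumes no sparsity.

\begin{prop}\label{upper}
Let $f$ be $C^1$ and $g=\nabla f(x_0)$. Suppose $\|\nabla f(x_0+\delta z)-g\|\le\Psi(z)$ for all $z$, where $\Psi$ is $L\delta$-Lipschitz and $\E\Psi(Z)^2\le w^2$. Put $\lambda=\log(e+m/J)$. With probability at least $1-e^{-2J}$,
\begin{equation}\label{oracleineq}
\|\widetilde{\nabla f}-g\|\le Ce^{13J/m}\Big(d_s(g)+w+L\delta\sqrt\lambda+\frac{\sigma}{\delta\sqrt\lambda}+\frac{\nu}{\delta\sqrt k}\Big).
\end{equation}
Under the hypotheses of Lemma~\ref{osc}, one may take $w=\sqrt{3r}\,L\delta$.
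\end{prop}

\begin{proof}
Let $v$ be a best $s$-sparse approximation of $g$, and put $\eta=y-Av$. On $\R^n\times\R$ define the odd function
\[
\rho(z,z')=\frac{f(x_0+\delta z)-f(x_0-\delta z)}{2\delta}-\langle v,z\rangle+\frac{\nu z'}{\delta\sqrt{2k}} .
\]
Then $|\eta_i-\rho(a_i,\gamma_i')|\le\sigma/\delta$, where the $\gamma_i'$ are independent standard Gaussian variables, independent of $A$. Also
\[
\|\nabla\rho(z,z')\|\le\tfrac12\big(\Psi(z)+\Psi(-z)\big)+d_s(g)+\frac{\nu}{\delta\sqrt k}.
\]
The right side is $L\delta$-Lipschitz, and its Gaussian $L^2$ norm is at most $w'=w+d_s(g)+\nu/(\delta\sqrt k)$. For a given $j$, Lemma~\ref{rem} shows that with probability at least $1-e^{-3J}$,
\begin{equation}\label{eta}
\|\eta\|_{(j)}\le6\sqrt t\,w'+11tL\delta+\sigma/\delta,\qquad t=\log(2em/j)+3J/j .
\end{equation}
Write $z=\hat g-v$.

Suppose first that $m\ge C_0J$. Assume \eqref{cone}, and \eqref{eta} with $j=J$. Let $S$ be the support of $v$. Comparing the objective at $\hat g$ and at $v$ gives
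\[
\|Az\|_{(J)}\le2\|\eta\|_{(J)}+\frac\beta{4\sqrt s}\big(\|v\|_1-\|v+z\|_1\big)
\le2\|\eta\|_{(J)}+\frac\beta{4\sqrt s}\big(2\|z_S\|_1-\|z\|_1\big).
\]
Insert this in \eqref{cone} and use $\|z_S\|_1\le\sqrt s\|z\|$. We get $\beta\|z\|\le2\|\eta\|_{(J)}+\beta\|z\|/2$. Here $t\asymp\beta^2\asymp\lambda$, so
\[
\|z\|\le4\|\eta\|_{(J)}/\beta\le C\big(w'+L\delta\sqrt\lambda+\sigma/(\delta\sqrt\lambda)\big).
\]

Suppose next that $m<C_0J$. Assume the event of Lemma~\ref{few}, and \eqref{eta} with $j=m$. Now $z$ is $2s$-sparse and $\|Az\|_{(m)}\le2\|\eta\|_{(m)}$. Since $t\le3e^{J/m}$,
\[
\|z\|\le80e^{12J/m}\|\eta\|_{(m)}\le Ce^{13J/m}(w'+L\delta+\sigma/\delta),
\]
and in this case $\lambda\asymp1$.

In both cases $\|\widetilde{\nabla f}-\hat g\|\le\|v-\hat g\|$, so $\|\widetilde{\nabla f}-g\|\le2\|z\|+d_s(g)$. The failure probability is at most $2e^{-3J}\le e^{-2J}$. For the last assertion, take $\Psi(z)=\|\nabla f(x_0+\delta z)-g\|$.
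\end{proof}

\begin{prop}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $\eps,h>0$ satisfy
\[
\eps h\le c_0\,u\,e^{\kappa/(400N)}.
\]
For every randomized adaptive algorithm with $N$ evaluations, there are a smooth $f$ and an adversary for which the error exceeds $\eps$ with probability greater than $1/3$. This $f$ is a function of at most $r$ linear forms, involves at most $s$ variables, and satisfies
\begin{equation}\label{mod}
\|\nabla f(x)-\nabla f(x')\|\le\min\{8\eps,\ 4\eps\|x-x'\|/h\}.
\end{equation}
\end{prop}

\begin{proof}
Take $x_0=0$, and call an estimate successful if its error is at most $\eps$. We give five conditions, each of which forces an average success probability below $2/3$ over a suitable finite family. Our adversaries do not depend on the algorithm's random seed, so we may fix the seed.

Consider first $f_\pm(x)=\pm2\eps h\sin(\langle e_1,x\rangle/h)$. Their gradients at $0$ are $4\eps$ apart, so no estimate is successful for both.
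\begin{itemize}
\item[(a)] Suppose $\eps h\le\sigma/2$. The adversary can cancel $f_\pm$ entirely, so the average success probability is at most $1/2$.
\item[(b)] Suppose $\eps h\le\nu/(8\sqrt N)$, and take $\xi_t=0$. The two laws of the answers have relative entropy at most $N(4\eps h)^2/(2\nu^2)\le1/8$. Their total variation distance is at most $1/4$, so the average success probability is at most $5/8$.
\end{itemize}

For the other three conditions assume $\kappa\ge80$. Put $d=\lfloor s/r\rfloor$ and $s'=rd\ge s/2$. Choose $s'$ disjoint blocks of $\lfloor n/s\rfloor$ coordinates, and arrange them in $r$ groups of $d$ blocks. The parameter $\theta$ selects one signed coordinate vector from each block, uniformly and independently. Each block offers $Q=2\lfloor n/s\rfloor\ge\max\{2,n/s\}$ choices. Let $\theta_l$ consist of the choices in group $l$, and let $v_l$ be their sum divided by $\sqrt d$. The vectors $v_l$ are orthonormal. Define
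\[
f_\theta(x)=\frac{4\eps h}{r}\sum_{l=1}^r\sin\Big(\frac{\sqrt r\,\langle v_l,x\rangle}{h}\Big).
\]
Then $\|\nabla f_\theta\|\le4\eps$ and $\|\nabla^2f_\theta\|_{op}\le4\eps/h$. So \eqref{mod} holds for $f_\theta$, as it does for $f_\pm$. Lemma~\ref{info} applies with $\Pi=16\eps^2h^2/r$.

The nonzero entries of $\nabla f_\theta(0)$ have magnitude $4\eps/\sqrt{s'}$. Each block in which $\theta$ and $\theta'$ differ adds at least $32\eps^2/s'$ to the squared distance between their gradients at $0$. Thus two parameters for which the same estimate is successful differ in at most $s'/8$ blocks. The fraction of parameters for which a given estimate is successful is therefore at most
\[
Q^{-s'}\sum_{i\le s'/8}\binom{s'}{i}Q^i\le2^{0.55s'}Q^{-7s'/8}\le Q^{-s'/4}\le e^{-\kappa/20}.
\]
The last step uses $\kappa\le2.5\,s\log Q$. By Fano's inequality, that is, data processing applied to the success event, the success probability is at most $20(I+\log2)/\kappa$, where $I=I(\theta;Y_1,\dots,Y_N)$. This is below $0.6$ if $I\le\kappa/50$. We obtain that bound from \eqref{theta} and \eqref{infobound} in three situations.
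\begin{itemize}
\item[(c)] Suppose $\eps h\le\sigma\sqrt{r/\Lambda}/32$, and take $\tau=\sigma$. Then $\tau^2/(8\Pi)\ge8\Lambda$. In particular $8\Pi\le\sigma^2$, so $\min\{1,8\Pi/\nu^2\}\le2\sigma^2/(\sigma^2+\nu^2)$. Hence
\[
I\le16\kappa X(e+X)^{-8}\le16e^{-7}\kappa\le\kappa/50 .
\]
\item[(d)] Suppose $\eps h\le\nu\sqrt{r\kappa/N}/160$, and take $\tau^2=8\Pi$. Since $\log\vartheta(1)\le1$, we get $I\le32N\Pi/\nu^2\le\kappa/50$.
\item[(e)] Suppose $N\le\kappa/400$, so that $\zeta=\kappa/(200N)\ge2$. Take $\tau=\max\{\sigma,\nu\}$, and suppose $\eps h\le\tau\sqrt r\,e^\zeta/21$. Then $\Gamma\le1$ and $\sqrt{8\pi\Pi}/\tau\le e^\zeta$. Hence
\[
I\le2N\big(\log(1+e^\zeta)+1\big)\le4N\zeta=\kappa/50 .
\]
\end{itemize}

It remains to check that one of the conditions holds when $c_0$ is small. We have $u\le\sigma+\sigma\sqrt{r/\Lambda}+\nu\sqrt{r\kappa/N}$. If $\kappa<80$, then $r<80$ and $u\le10\sigma+80\nu/\sqrt N$, so (a) or (b) holds. If $\kappa\ge80$ and $N>\kappa/400$, then (a), (c) or (d) holds. In both of these cases we used $e^{\kappa/(400N)}\le e$. Finally, if $N\le\kappa/400$, then
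\[
u\le\max\{\sigma,\nu\}\sqrt r\,\big(2+\sqrt{\kappa/N}\big)\le C\max\{\sigma,\nu\}\sqrt r\,e^{\kappa/(400N)},
\]
so (e) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
For the lower bound, apply Proposition~\ref{lower} with $\eps=\frac12\sqrt{c_0Lu}\,e^{\kappa/(800N)}$ and $h=4\eps/L$. The function it provides belongs to $\mathcal F$.

For the upper bound, take
\[
J=\lceil\kappa\rceil,\qquad m=\min\big\{\lfloor N/2\rfloor,\ \lceil C_0J\sqrt{e+X}\,\rceil\big\},\qquad k=\lfloor N/(2m)\rfloor .
\]
Then $m\ge8s$, $2mk\le N$ and $k\ge N/(4m)$. Since $\lfloor N/2\rfloor/J\ge N/(6\kappa)\ge X/6$, we have
\[
J/m\le1+6\kappa/N,\qquad\min\{X/6,\sqrt{e+X}\}\le m/J\le2C_0\sqrt{e+X}.
\]
Thus $\lambda\asymp\Lambda$. Also $m\ge C_0J$ whenever $N\ge6C_0\kappa$. Proposition~\ref{upper} bounds the error by
\begin{equation}\label{tuned}
Ce^{C\kappa/N}\Big[L\delta\sqrt{r+\Lambda}+\frac1\delta\Big(\frac\sigma{\sqrt\Lambda}+\nu\sqrt{\frac\kappa N}\,(e+X)^{1/4}\Big)\Big].
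\end{equation}
Choose $\delta$ to make the two terms in the square bracket equal. The square of the bracket is then
\[
4L\Big(\sigma\sqrt{1+r/\Lambda}+\nu\sqrt{\kappa/N}\,(e+X)^{1/4}\sqrt{r+\Lambda}\Big).
\]
If $X\le1$, the second summand is at most $C\nu\sqrt{r\kappa/N}$. If $X>1$, then $\nu\sqrt{\kappa/N}\le\sigma/\sqrt X$ and $(e+X)^{1/4}\sqrt{\Lambda/X}\le C$, so the second summand is at most $C$ times the first. In either case the bracket is at most $C\sqrt{Lu}$. The failure probability is at most $e^{-2\kappa}<1/3$.
\end{proof}

The two constants in the exponents differ. This costs only a constant factor when the theorem is read as a statement about the number of evaluations.

\begin{cor}\label{count}
Let $\eps_0=r^{1/4}\sqrt{L(\sigma+\nu)}>0$. There is an absolute constant $C_1$ such that for all $\eps\ge C_1\eps_0$,
\[
\min\{N:\err(N)\le\eps\}\ \asymp\ s+\frac{s\log(en/s)}{\log(\eps/\eps_0)} .
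\]
\end{cor}

\begin{proof}
We always have $Lu\le C\eps_0^2e^{\kappa/N}$. So $\err(N)\le C\eps_0e^{C\kappa/N}$ for $N\ge16s$, which gives the upper bound when $C_1$ is large.

For $N\le\kappa$ we have $\Lambda\le2$ and $Lu\ge c\eps_0^2$, so $\err(N)\ge c\eps_0e^{c\kappa/N}$. Hence $\err(N)\le\eps$ forces $N\ge c\kappa/\log(\eps/\eps_0)$. This inequality is trivial for $N>\kappa$.

Finally, let $N<s$. Take $f(x)=\langle g,x\rangle$, where the first $s$ entries of $g$ are independent $\mathcal N(0,R^2)$ and the others vanish. Set $\xi_t=0$, and fix the seed and the Gaussian noise. Some unit vector in $\R^s$ is orthogonal to the projections of all the queries. Given the answers, the component of $g$ along it is still $\mathcal N(0,R^2)$. The success probability is thus at most $\eps/R$. Letting $R\to\infty$ gives $\err(N)=\infty$.
\end{proof}

\begin{remark}
Any method that uses $O(s\log\log(n/s))$ evaluations, as in \cite{QT}, has worst-case error at least $c\eps_0(n/s)^{\Omega(1/\log\log(n/s))}$ under noise. Error $O(\eps_0)$ requires $\Theta(s\log(en/s))$ evaluations, with or without adaptivity.
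\end{remark}

\begin{remark}
In the setting of \cite{BDS}, where $\sigma=\nu=0$, Proposition~\ref{upper} with $k=1$ gives error $C\sqrt s\,L\delta$ from $O(\kappa)$ evaluations. No averaging is needed, and the cost depends neither on $\delta$ nor on the size of the gradient.

Under the assumptions of \cite{ZORO}, we may suppose $L\le H$ and take $r=H/L$, since the nuclear norm is at most the sum of the absolute entries. Proposition~\ref{upper} then gives error $C\big(d_s(g)+(LH)^{1/4}\sqrt\sigma\big)$ from $O(\kappa)$ evaluations. The noise term is smaller than $\sqrt{H\sigma}$ by the factor $(H/L)^{1/4}$. Our probability bound is for each $f$ and $x_0$, whereas one matrix serves all points in \cite{ZORO}. We therefore draw a fresh matrix at each point, which costs no extra evaluations.
\end{remark}

\begin{remark}\label{conf}
The proof of the upper bound remains valid if $\kappa$ is replaced throughout, including in \eqref{udef}, by a larger number. With $\kappa+\log T$ in its place, $T$ successive estimates all meet the bound with probability at least $1-e^{-2\kappa}$.
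\end{remark}

\section{Applications}\label{App}

We return to the two uses of gradient estimates considered in \cite{BDS}.

\subsection{Manifold Learning: Continuously Differentiable Index Models}

In the semi-parametric model of dimension reduction, $f(x)=\varphi(Bx)$ for an unknown $r\times n$ matrix $B$ with orthonormal rows. For such functions the gradient need not be Lipschitz.

Let $\omega$ be a continuous, concave, increasing function on $[0,\infty)$ with $\omega(0)=0$. Consider the $C^1$ functions of the above form whose gradient is everywhere $s$-sparse and satisfies
\[
\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|).
\]
Let $\err_\omega(N)$ be the minimax error over this class. For $a>0$, put $\omega^\sharp(a)=\omega(h)$, where $h$ solves $h\omega(h)=a$.

\begin{theorem}
For $N\ge16s$ and $u$ as in \eqref{udef},
\[
c\,\omega^\sharp\big(ue^{c\kappa/N}\big)\le\err_\omega(N)\le Ce^{C\kappa/N}\omega^\sharp(u).
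\]
In particular, $\err_\omega(N)\asymp\omega^\sharp(u)$ for $N\ge16\kappa$, with constants independent of $\omega$.
\end{theorem}

\begin{proof}
Let $h\omega(h)=u$ and $L=\omega(h)/h$. The gradient of $f$ at $x$ depends only on $Bx$, so by concavity
\[
\|\nabla f(x_0+\delta z)-\nabla f(x_0)\|\le\omega(\delta\|Bz\|)\le\omega(h)+L\delta\|Bz\| .
\]
Proposition~\ref{upper} applies with $w=\omega(h)+\sqrt r\,L\delta$. With the parameters from the proof of Theorem~\ref{mainthm}, this adds $\omega(h)$ to the bracket in \eqref{tuned}. Since $\sqrt{Lu}=\omega(h)$, the upper bound follows.

For the lower bound we may assume $8c_0\le1$. Let $h\omega(h)=8c_0ue^{\kappa/(400N)}$ and $\eps=\omega(h)/8$. The right side of \eqref{mod} is at most
\[
\omega(h)\min\{1,\|x-x'\|/h\}\le\omega(\|x-x'\|).
\]
Proposition~\ref{lower} therefore gives $\err_\omega(N)\ge\omega(h)/8$. To finish, note that $\omega^\sharp(a)/a$ is decreasing, so $\omega^\sharp(8c_0a)\ge8c_0\,\omega^\sharp(a)$.
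\end{proof}

For a H\"older gradient, $\omega(h)=Lh^\alpha$ with $0<\alpha\le1$, the rate is $L^{1/(1+\alpha)}u^{\alpha/(1+\alpha)}$.

The bound carries over to the gradient outer product matrix. Suppose $\|\nabla f\|\le R$, and use Remark~\ref{conf} to estimate the gradient to within $\eps$ at each of $T$ sample points. Since
\[
\|\tilde g\tilde g^{\top}-gg^{\top}\|_F\le\|\tilde g-g\|\,(\|\tilde g\|+\|g\|),
\]
the empirical outer product matrix is recovered to within $\eps(2R+\eps)$ in Frobenius norm.

\subsection{Optimization}

Let $f\in\mathcal F$ and $\Delta=f(x_0)-\inf f<\infty$. Consider the iteration
\[
x_{t+1}=x_t-\widetilde{\nabla f}(x_t)/L,\qquad0\le t<T,
\]
with a fresh run of Algorithm~\ref{alg} on $N\ge16s$ evaluations at each step. Let $\eps$ be the upper bound of Theorem~\ref{mainthm}, with $\kappa+\log T$ in place of $\kappa$.

\begin{theorem}
Let $\hat x$ be the iterate with the smallest estimated gradient norm. With probability at least $1-e^{-2\kappa}$,
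\[
\|\nabla f(\hat x)\|\le\sqrt{2L\Delta/T}+3\eps .
\]
\end{theorem}

\begin{proof}
Write $g_t$ and $\tilde g_t$ for the true and estimated gradients. By Remark~\ref{conf}, with the stated probability $\|\tilde g_t-g_t\|\le\eps$ for all $t$. Then
\[
f(x_{t+1})-f(x_t)\le-\frac{\langle g_t,\tilde g_t\rangle}L+\frac{\|\tilde g_t\|^2}{2L}=\frac{\|\tilde g_t-g_t\|^2-\|g_t\|^2}{2L}.
\]
Summing gives $\min_t\|g_t\|^2\le2L\Delta/T+\eps^2$. Selecting the iterate by its estimated gradient loses at most $2\eps$.
\end{proof}

For bounded noise, $O(\kappa+\log T)$ evaluations per step thus bring the gradient norm down to order $r^{1/4}\sqrt{L\sigma}$. The corresponding level in \cite[Theorem 1.11]{ZORO} is of order $\sqrt{H\sigma}$.

\section{Concluding remarks}

Simultaneous perturbation followed by sparse recovery is an optimal way to estimate a sparse gradient from noisy evaluations, once symmetric differences and a suitable fitting norm are used. The budget $s\log(en/s)$ separates two regimes. Below it, noise is amplified exponentially for every algorithm. Above it, extra evaluations reduce the effect of Gaussian noise polynomially and that of adversarial noise only logarithmically, down to a floor of order $\sqrt{L\sigma}$.

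Some limitations remain. We have not optimized the constants, and the sharp constant in the exponent $\kappa/N$ is not determined. For small budgets our decoder searches over supports and is not efficient. The lower bound for bounded noise lets the adversary remember earlier queries, so it does not settle the case where the error is a fixed function of the query point. The corresponding rates under higher-order smoothness are not addressed here.

\begin{thebibliography}{99}

\bibitem{AH} A. Alabdulkareem and J. Honorio. Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881, 2020.

\bibitem{BCW} A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. {\it Biometrika} 98, 2011.

\bibitem{BCCS} A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. {\it Found. Comput. Math.} 22, 2022. arXiv:1905.01332.

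\bibitem{BDS} V. S. Borkar, V. R. Dwaracherla and N. Sahasrabudhe. Gradient estimation with simultaneous perturbation and compressive sensing. arXiv:1511.08768, 2015.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. {\it Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{ZORO} H. Cai, D. McKenzie, W. Yin and Z. Zhang. Zeroth-order regularized optimization (ZORO): approximately sparse gradients and adaptive sampling. {\it SIAM J. Optim.} 32, 2022. arXiv:2003.13001.

\bibitem{CT} T. M. Cover and J. A. Thomas. {\it Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{DFH} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. {\it NeurIPS}, 2015.

\bibitem{FR} S. Foucart and H. Rauhut. {\it A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{HR} M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. {\it FOCS}, 2010.

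\bibitem{IPW} P. Indyk, E. Price and D. P. Woodruff. On the power of adaptivity in sparse recovery. {\it FOCS}, 2011. arXiv:1110.3850.

\bibitem{JHF} L. Jacques, D. K. Hammond and J. M. Fadili. Dequantizing compressed sensing: when oversampling and non-Gaussian constraints combine. {\it IEEE Trans. Inform. Theory} 57, 2011.

\bibitem{Log} T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

\bibitem{Men} S. Mendelson. Learning without concentration. {\it J. ACM} 62, 2015.

\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In {\it Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{PW} E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. {\it SODA}, 2013. arXiv:1205.3518.

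\bibitem{QT} R. Qiu and H. Tong. Gradient compressed sensing: a query-efficient gradient estimator for high-dimensional zeroth-order optimization. {\it ICML}, 2024. arXiv:2405.16805.

\bibitem{RL} A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. {\it NeurIPS}, 2016.

\bibitem{Sh} O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. {\it J. Mach. Learn. Res.} 18, 2017.

\bibitem{Spall} J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. {\it IEEE Trans. Automat. Control} 37, 1992.

\bibitem{Th} J. A. Thomas. Feedback can at most double Gaussian multiple access channel capacity. {\it IEEE Trans. Inform. Theory} 33, 1987.

\bibitem{Wang} Y. Wang, S. S. Du, S. Balakrishnan and A. Singh. Stochastic zeroth-order optimization in high dimensions. {\it AISTATS}, 2018. arXiv:1710.10551.

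\end{thebibliography}

\end{document}
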